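\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\e}{\mathbf{e}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[The number of delays needed to stabilize cycles]
{On the number of delays needed to stabilize cycles by delayed feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the delayed feedback scheme
$$x(k+1)=a_1f(x(k))+a_2f(x(k-T))+\cdots+a_Nf(x(k-(N-1)T)),$$
with real coefficients of sum $1$. We ask how many of the $a_j$ must be
nonzero, $N$ being unrestricted, if every $T$-cycle with multiplier in
$[-L,1)$ is to be locally exponentially stable. For fixed $T$ and large $L$
the answer has order $L^{1/2}$ when $T\le3$ and order $L^{2/T}$ when $T\ge5$,
although the least possible $N$ always has order $L^{1/2}$. For $T=4$ we
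determine it up to a factor $\log L$. As an application, for $T\ge5$ and
$\Lambda\ge2$, a single convex combination with $O(T^3\Lambda^2\log\Lambda)$
terms stabilizes all $T$-cycles with multiplier less than $1$ of all $C^1$
maps with $|f'|\le\Lambda$.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Ott, Grebogi, and Yorke \cite{ogy} and of Pyragas
\cite{pyr}, a standard way to control a chaotic system has been to stabilize
one of its periodic orbits by a feedback that vanishes on that orbit.
Dmitrishin, Hagelstein, Khamitova, and Stokolos \cite{dhks} study such a
feedback for a $C^1$ map $f:\mathbb R\to\mathbb R$. Their controlled system is
\begin{equation}\label{control}
x(k+1)=\sum_{j=1}^N a_jf\bigl(x(k-(j-1)T)\bigr),\qquad
a_j\in\mathbb R,\quad\sum_{j=1}^Na_j=1 .
\end{equation}
They prove that the characteristic polynomial of \eqref{control} along a
$T$-cycle of $f$ depends on the cycle only through its multiplier $\mu$, the
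product of the values of $f'$ on the cycle, and equals
$$p_\mu(\lambda)=\lambda^{(N-1)T+1}-\mu\,(a_1\lambda^{N-1}+\cdots+a_N)^T .$$
The cycle is locally exponentially stable when $p_\mu$ is Schur stable, that
is, has all its roots in the open unit disc $\D$. The multiplier is seldom
known in advance, so one wants a single control to serve for many values of
$\mu$. We say that the control \emph{stabilizes} a set $\M\subset\mathbb C$ if
$p_\mu$ is Schur stable for every $\mu\in\M$.

The problem raised in \cite{dhks} is to minimize the \emph{depth} $N$. The
supremum of the $L$ for which $[-L,1)$ can be stabilized with depth $N$ is
$\cot^2\frac{\pi}{2(N+1)}$ for $T=1$ and $N^2$ for $T=2$; see
\cite{dk,dhkks}. For general $T$, controls and estimates of the depth are
given by Solyanik \cite{sol} and by Dmitrishin, Stokolos, and Tohaneanu
\cite{dst}. Every such result is subject to the bound $N\ge\sqrt L/(eT)$,
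whose short proof we include below. For maps with $|f'|\le\Lambda$, where
$\Lambda>1$, the relevant value is $L=\Lambda^T$, so the depth is exponential
in the period.

The depth measures how long past values of $f$ have to be stored. The number
of multiplications in one step of \eqref{control}, and the number of delay
lines in a device that realizes it, are governed by a different quantity,
$$K=\#\{j:a_j\ne0\}.$$
We call $K$ the \emph{number of delays}. The extremal coefficients found in
\cite{dk,dhkks} are all nonzero. Can one do with fewer delays by spacing them
unevenly? We have not found this question in the literature.

Let $K_T(L)$ be the least number of delays in a control, of any depth, that
stabilizes $[-L,1)$. The purpose of this paper is to show that the answer
changes at $T=4$. For $L\ge2$, with constants depending only on $T$,
$$K_T(L)\asymp\begin{cases}L^{1/2}&\text{if }T=1,2,3,\\
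L^{2/T}&\text{if }T\ge5,\end{cases}$$
while $K_4(L)$ lies between constant multiples of $L^{1/2}/\log L$ and
$L^{1/2}$. Thus uneven spacing saves at most a constant factor for $T\le3$,
and it saves a power of $L$ exactly when $T\ge5$. The constants are polynomial
in $T$: for $T\ge5$ and $L\ge2^T$,
$$c\,T^2L^{2/T}\le K_T(L)\le C\,T^2L^{2/T}\min\{T^3,\log L\}.$$
Here and below $c$ and $C$ denote positive absolute constants, which may change
from line to line. For $L=\Lambda^T$ the number of delays is therefore
polynomial in the period. The lower bounds hold for coefficients of either
sign. The controls we construct have nonnegative coefficients and, for fixed
$T$, depth of the least possible order.

The value $T=4$ appears because $(1-z)^{-2/T}$, the model for a stabilizing
control, has square summable Taylor coefficients exactly when $T>4$. Our
construction starts from a control with no gaps that tolerates a fixed error
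in the uniform norm, and then discards most of its terms. Two earlier ideas
enter in the second step. One is random selection of frequencies, used by
Erd\H os and R\'enyi \cite{er} for power sums and by Bourgain for sums of sines
with small maximum (see \cite{kah}). Bourgain's example suggested that gaps
could help here. The other, which removes a logarithm, is Katz's character sum
estimate \cite{katz}, applied to the Bose--Chowla sets as in Andersson's
solution \cite{and} of a power sum problem of Montgomery. The use of
subordination to bound the depth is also not new; compare \cite{sol}.

Section 2 contains the lower bounds and Section 3 the construction. In
Section 4 we combine them, and we treat sectors of complex multipliers as well.

\section{Lower bounds for the number of delays}

We first restate stability in terms of omitted values. For
$0<\vartheta\le\pi$ and $L\ge1$ let
\begin{align*}
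\M_{\vartheta,L}&=\{\rho e^{i\phi}:0\le\rho\le L,\ \vartheta\le|\phi|\le\pi\},\\
E_\vartheta&=\{\rho e^{i\phi}:\rho\ge1,\ \vartheta\le|\phi|\le\pi\}.
\end{align*}
The principal case is $\M_{\pi,L}=[-L,0]$, $E_\pi=(-\infty,-1]$. Put
$\Lambda=L^{1/T}$ and
$$A(z)=\sum_{j=1}^Na_jz^{j-1},\qquad b(z)=\Lambda A(z),\qquad H(z)=z\,b(z)^T .$$
Since $z^{(N-1)T+1}p_\mu(1/z)=1-\mu zA(z)^T$, the control stabilizes
$\M_{\vartheta,L}$ if and only if
\begin{equation}\label{omit}
z\,b(z)^T\notin E_\vartheta\qquad\text{for all }|z|\le1 .
\end{equation}
If all $a_j\ge0$, then $|A|\le1$ on $\overline\D$, and the same identity shows
that the control also stabilizes $\D$.

Norms are taken on the unit circle with respect to $dt/2\pi$. As $b$ has $K$
terms, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Lambda^2=b(1)^2\le\|b\|_\infty^2\le K\|b\|_2^2 .
\end{equation}
We estimate $\|b\|_2$ by Littlewood's subordination theorem
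\cite[Theorem 1.7]{dur}: if $u$ is subharmonic in $\D$ and $\omega:\D\to\D$ is
holomorphic with $\omega(0)=0$, then on each circle $|z|=r<1$ the mean of
$u\circ\omega$ is at most the mean of $u$.

\begin{lem}\label{l2}
Suppose that \eqref{omit} holds with $\vartheta=\pi$, and let
$M=\|b\|_\infty\ge1$. Then
$$\|b\|_2^2\le\begin{cases}\frac{16}{3}M^{2-T/2}&\text{if }T\le3,\\
2+2\log M&\text{if }T=4,\\ T/(T-4)&\text{if }T\ge5.\end{cases}$$
\end{lem}

\begin{proof}
The function $Q(z)=4z/(1-z)^2$ maps $\D$ conformally onto
$\mathbb C\setminus E_\pi$. Hence $H=Q\circ\omega$ with $\omega$ as above. Let
$$\Phi(s)=s^2\quad(0\le s\le M),\qquad
\Phi(s)=M^2\bigl(1+2\log(s/M)\bigr)\quad(s\ge M).$$
This is an increasing convex function of $\log s$, so $\Phi(|Q|^{1/T})$ is
subharmonic. On the unit circle $\Phi(|H|^{1/T})=|b|^2$. Also, for
$0<|t|\le\pi$,
$$|Q(re^{it})|=\frac{4r}{(1-r)^2+4r\sin^2(t/2)}\le\frac{\pi^2}{t^2}.$$
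Apply Littlewood's theorem and let $r\to1$. With $v_0=M^{-T/2}$ we get
$$\|b\|_2^2\le\int_0^1\Phi(v^{-2/T})\,dv
=\Bigl(1+\frac4T\Bigr)M^{2-T/2}+\int_{v_0}^1v^{-4/T}\,dv .$$
For $T\le3$ the last integral is at most $\frac{T}{4-T}M^{2-T/2}$, and
$1+\frac4T+\frac T{4-T}\le\frac{16}3$. For $T=4$ it equals $2\log M$. For
$T\ge5$ use $\Phi(s)\le s^2$ in the first integral.
\end{proof}

For large $T$ we need a local form of \eqref{cs}. It comes from a known
averaging argument for translation invariant spaces; compare \cite{be}. Let
$$dP_r(t)=\frac{1-r^2}{|e^{it}-r|^2}\,\frac{dt}{2\pi},\qquad 0<r<1 .$$

\begin{lem}\label{local}
If a polynomial $h$ has at most $m$ nonzero terms, then
$$|h(1)|^2\le4\pi m\int_{-\pi}^{\pi}|h(e^{it})|^2\,dP_r(t).$$
\end{lem}

\begin{proof}
Let $\delta=1-r$, and let $V$ be the span of the exponentials $e^{ikt}$
occurring in $h(e^{it})$. Take a basis $(v_j)$ of $V$ that is orthonormal in
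$L^2([0,\delta],dt)$. Since $\int_0^\delta\sum_j|v_j|^2\,dt\le m$, there is a
$t_0\in[0,\delta]$ with $\sum_j|v_j(t_0)|^2\le m/\delta$. Thus
$|v(t_0)|^2\le\frac m\delta\int_0^\delta|v|^2\,dt$ for all $v\in V$. The choice
$v(t)=h(e^{i(t-t_0)})$ gives
$$|h(1)|^2\le\frac m\delta\int_{-\delta}^{\delta}|h(e^{it})|^2\,dt .$$
On $[-\delta,\delta]$ the density of $P_r$ is at least $1/(4\pi\delta)$.
\end{proof}

\begin{thm}\label{lower}
Let $T\ge1$ and $L\ge1$. If a control of depth $N$ with $K$ delays stabilizes
$[-L,0]$, then $N\ge\sqrt L/(eT)$ and
$$K\ge\begin{cases}\frac3{16}\sqrt L&\text{if }T\le3,\\
2\sqrt L/(4+\log L)&\text{if }T=4,\\
(1-4/T)\,L^{2/T}&\text{if }T\ge5.\end{cases}$$
If $T\ge5$ and $L\ge2^T$, then also $K\ge c\,T^2L^{2/T}$.
\end{thm}

\begin{proof}
The degree of $H$ is at most $D=NT$. Take $r=e^{-2/D}$. By the maximum
principle for $z^{-D}H(z)$ in $|z|\ge r$, and the Schwarz lemma for $\omega$,
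\begin{equation}\label{depth}
L=H(1)\le r^{-D}\max_{|z|=r}|H|\le r^{-D}\max_{|z|=r}|Q|
=\frac{e^2}{\sinh^2(1/D)}\le e^2D^2 .
\end{equation}
This is the bound for $N$. The three displayed bounds for $K$ follow from
\eqref{cs} and Lemma \ref{l2}, because $M\ge\Lambda$ and $M^2/(2+2\log M)$
increases for $M\ge1$.

Now let $T\ge5$ and $\Lambda\ge2$. By what has been proved, we may assume that
$T$ exceeds any given absolute constant. Put $s=2/T$ and $\rho=3/2$. The
function $r^{1/T}b(r)$ is real and continuous on $[0,1]$, with values $0$ and
$\Lambda$ at the ends. Choose $r\in(0,1)$ at which it equals $\rho$. Then
$H(r)=\rho^T$ and $b(r)\ge\rho$.

For $x>0$ we have $(1+x)^s\le x^s+\min\{1,x^{s-1}\}\le x^s+x^{-1/4}$. If
$w\notin E_\pi$, then $|\arg(1+w)|<\pi$, and taking $x=|1+w|$ we obtain
$$|w|^s\le\frac{\Re\,(1+w)^s}{\cos\pi s}+\sqrt2\,\Re\,(1+w)^{-1/4}.$$
With $w=H(z)$ the right side is harmonic near $\overline\D$, and the left side
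equals $|b(z)|^2$ on the unit circle. Therefore
$$\int|b|^2\,dP_r\le\frac{(1+\rho^T)^{2/T}}{\cos(2\pi/T)}+\sqrt2\,\rho^{-T/4}
\le\rho^2+\frac C{T^2}.$$
Since $\int b\,dP_r=b(r)\ge\rho$, it follows that
$$0\le\int|b-b(r)|^2\,dP_r=\int|b|^2\,dP_r-b(r)^2\le\frac C{T^2}.$$
The last two displays also give $b(r)\le7/4$ for large $T$, and then
$b(1)-b(r)\ge\Lambda/8$. Lemma \ref{local}, applied to $b-b(r)$, yields
$\Lambda^2\le C(K+1)/T^2$, as required.
\end{proof}

\section{Construction of a control with few delays}

Throughout this section $T\ge1$ and $0<\vartheta\le\pi$, and we assume that
$$\alpha:=\frac{2\vartheta}{\pi T}\le1 .$$
For real multipliers $\alpha=2/T$. Let $n=2^J$ with $J\ge1$. Write
$(1-z)^{-\alpha}=\sum_{k\ge0}c_kz^k$ and consider the Fej\'er mean
$$g(z)=\sum_{k\ge0}\gamma_kz^k,\qquad \gamma_k=(1-k/n)_+\,c_k .$$
The partial sums $s_k=c_0+\cdots+c_k=\prod_{j=1}^k(1+\alpha/j)$ satisfy
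$(k+1)^\alpha\le s_k\le e(k+1)^\alpha$, because
$(1+1/j)^\alpha\le1+\alpha/j\le e^{\alpha/j}$. Since $c_k=\alpha s_{k-1}/k$ and
$g(1)=(s_0+\cdots+s_{n-1})/n$, we have
\begin{equation}\label{size}
0<c_k\le e\alpha k^{\alpha-1}\quad(k\ge1),\qquad
\tfrac12n^\alpha\le g(1)\le e\,n^\alpha .
\end{equation}

The first lemma shows that any polynomial close to $g$ produces a stabilizing
control. The permitted error does not depend on $n$.

\begin{lem}\label{margin}
Let $\kappa=\vartheta/160$. If $h$ is a polynomial with
$\|h-g\|_\infty\le\alpha$, then $b=\frac12+\kappa h$ satisfies \eqref{omit}.
\end{lem}

\begin{proof}
Let $S$ be the closed sector $|\arg w|\le\pi\alpha/2=\vartheta/T$. It is a
convex cone containing the values of $(1-z)^{-\alpha}$ in $\D$. The Fej\'er
kernel is nonnegative, so $g(\overline\D)\subset S$.

Let $z=re^{it}$ with $0\le r\le1$ and $|t|\le\pi$. The $\gamma_k$ decrease from
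$1$ to $0$, so
$$|(1-z)g(z)|=\Bigl|1-\sum_{k\ge1}(\gamma_{k-1}-\gamma_k)z^k\Bigr|\le2 .$$
As $|1-z|\ge|t|/\pi$, we get $|t|\,|g(z)|\le2\pi$.

If $|b(z)|<1$, then $zb(z)^T\notin E_\vartheta$. Suppose that $|b(z)|\ge1$. By
the maximum principle, $\kappa|h(z)-g(z)|\le\alpha/4$. Hence
$\kappa|g(z)|\ge|b(z)|-\frac34\ge\frac14|b(z)|$, and
$$|(e^{it/T}-1)\,b(z)|\le\frac{4\kappa|t|\,|g(z)|}{T}\le\frac{8\pi\kappa}T
=\frac{\pi^2\alpha}{40}<\frac\alpha4 .$$
Consequently
$$W:=e^{it/T}b(z)=\kappa g(z)+\bigl(\tfrac12+\xi\bigr),\qquad
|\xi|<\frac\alpha2\le\frac12\sin\frac{\pi\alpha}2 .$$
The point $\frac12+\xi$ lies in the interior of $S$, and therefore so does $W$.
Thus $zb(z)^T=rW^T$ is zero or has argument in $(-\vartheta,\vartheta)$. In
either case it is not in $E_\vartheta$.
\end{proof}

It remains to find such an $h$ with few terms. Write $\e(y)=e^{2\pi iy}$. We
use the following case of Katz's theorem \cite[Theorem 1]{katz}. Let $\ell$ be
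a prime, let $d\ge2$, and let $\beta$ generate the multiplicative group of the
field $\mathbb F_{\ell^d}$. Then every nontrivial character $\chi$ of that
group satisfies
\begin{equation}\label{katz}
\Bigl|\sum_{x\in\mathbb F_\ell}\chi(\beta+x)\Bigr|\le(d-1)\sqrt\ell .
\end{equation}
This concerns a cyclic group of order $\ell^d-1$. Linear interpolation carries
it over to the moduli we need.

\begin{lem}\label{thin}
Let $\ell$ be a prime, and let $d\ge2$ and $2\le m\le\ell^{d-1}$ be integers.
There is a probability measure $\nu$ on $\Z/m\Z$, supported on at most $2\ell$
points, such that $\hat\nu(r)=\sum_k\nu(k)\e(-rk/m)$ satisfies
$$|\hat\nu(r)|\le d/\sqrt\ell\qquad\text{for }r\not\equiv0\pmod m .$$
\end{lem}

\begin{proof}
Let $R=\ell^d-1$. For $x\in\mathbb F_\ell$ write $\beta+x=\beta^{j_x}$ and put
$y_x=j_x/R$. By \eqref{katz}, the numbers
$\sigma(s)=\ell^{-1}\sum_x\e(-sy_x)$ satisfy $|\sigma(s)|\le(d-1)/\sqrt\ell$
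for all integers $s$ not divisible by $R$. Let $\tau(y)=(1-|y|)_+$ and
$$\nu(k)=\frac1\ell\sum_{x\in\mathbb F_\ell}\ \sum_{j\equiv k\ (m)}\tau(my_x-j).$$
For each $y$ the numbers $\tau(y-j)$, $j\in\Z$, have sum $1$, and at most two
of them are nonzero. So $\nu$ is a probability measure on at most $2\ell$
points.

The Fourier transform of $\tau$ is $\hat\tau(y)=(\sin\pi y)^2/(\pi y)^2$.
Computing the Fourier coefficients of the left side, which has period $1$ in
$y$, we find
$$\sum_{j\in\Z}\tau(my-j)\,\e(-rj/m)=\sum_{s\equiv r\ (m)}\hat\tau(s/m)\,\e(-sy).$$
Setting $y=0$ shows that the nonnegative weights $\hat\tau(s/m)$ on the right
have sum $1$. Averaging over the $y_x$ gives
$\hat\nu(r)=\sum_{s\equiv r}\hat\tau(s/m)\sigma(s)$. If $r\not\equiv0$, the term
$s=0$ is absent. Separating the multiples of $R$, we obtain
$$|\hat\nu(r)|\le\frac{d-1}{\sqrt\ell}+\sum_{j\ne0}\frac{m^2}{\pi^2j^2R^2}
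=\frac{d-1}{\sqrt\ell}+\frac{m^2}{3R^2}\le\frac d{\sqrt\ell},$$
since $R\ge\frac34\ell^d\ge\frac34\ell m$.
\end{proof}

We shall apply Lemma \ref{thin} to each dyadic block of $g$. For $0\le j\le J$
let $\psi_j$ be the continuous function that vanishes outside
$(2^{j-1},2^{j+1})$, equals $1$ at $2^j$, and is linear on $[2^{j-1},2^j]$ and
on $[2^j,2^{j+1}]$. These functions have sum $1$ on $[1,n]$. Hence
$$g=1+\sum_{j=0}^JB_j,\qquad B_j(z)=\sum_{k\ge1}\psi_j(k)\gamma_kz^k .$$
The degree of $B_j$ is less than $m_j:=2^{j+1}$.

\begin{lem}\label{blocks}
There is an absolute constant $C_0\ge1$ such that, for $0\le j\le J$ and
$|z|=1$,
$$\sum_{r=0}^{m_j-1}\bigl|B_j\bigl(z\,\e(r/m_j)\bigr)\bigr|\le C_0\,\alpha\,m_j^\alpha .$$
\end{lem}

\begin{proof}
Write $m=m_j$. Let $w_k$ be the coefficients of $B_j$, extended by zero to
$\Z$, and let $\Delta$ be the forward difference. We claim that
\begin{equation}\label{diff}
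\sum_k|w_k|\le C\alpha m^\alpha,\qquad\sum_k|\Delta^2w_k|\le C\alpha m^{\alpha-2}.
\end{equation}
The first bound follows from \eqref{size}, since $w_k=0$ unless $m/4<k<m$. It
implies the second when $m\le4$.

Let $m\ge8$. Then $\Delta^2w_k=0$ unless $m/8\le k<m$. For such $k$ the
identities
$$\Delta c_k=-\frac{1-\alpha}{k+1}\,c_k,\qquad
\Delta^2c_k=\frac{(1-\alpha)(2-\alpha)}{(k+1)(k+2)}\,c_k$$
give $|\Delta^ic_k|\le C\alpha m^{\alpha-1-i}$ for $i=0,1,2$. We have
$w_k=\varphi(k)c_k$ with $\varphi(y)=\psi_j(y)(1-y/n)_+$. The function $\varphi$
is continuous and piecewise quadratic, with at most three break points and
$|\varphi|\le1$. Since $m\le2n$, it satisfies $|\varphi'|\le C/m$ and
$|\varphi''|\le C/m^2$ away from those points. Thus $|\Delta\varphi|\le C/m$ and
$\sum_k|\Delta^2\varphi(k)|\le C/m$. The second bound in \eqref{diff} now
follows from
$$\Delta^2w_k=c_k\,\Delta^2\varphi(k)+2\,\Delta c_k\,\Delta\varphi(k+1)
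+\varphi(k+2)\,\Delta^2c_k .$$

The coefficients of $(1-z)^2B_j(z)$ are the numbers $\Delta^2w_k$. So
\eqref{diff} gives
$$|B_j(e^{it})|\le C\alpha m^\alpha\min\{1,(mt)^{-2}\},\qquad|t|\le\pi .$$
Summing over $m$ points with spacing $2\pi/m$ proves the lemma.
\end{proof}

\begin{lem}\label{sparse}
There is a polynomial $h$ of degree less than $n$, with nonnegative
coefficients, such that $\|h-g\|_\infty\le\alpha$ and the number of nonzero
terms of $h$ is at most
$$C\alpha^{-2}n^{2\alpha}\min\{\alpha^{-3},\log n\}.$$
\end{lem}

\begin{proof}
We give one construction for each term in the minimum.

Let $d=1+\lceil1/(2\alpha)\rceil$, so that $2\le d\le3/\alpha$. For
$0\le j\le J$, Bertrand's postulate provides a prime $\ell_j$ with
$$X_j\le\ell_j\le2X_j,\qquad X_j=(12C_0)^2\alpha^{-4}(m_jm_J)^\alpha .$$
Then $\ell_j^{\,d-1}\ge m_j^{2\alpha(d-1)}\ge m_j$. Let $\nu_j$ be the measure on
$\Z/m_j\Z$ given by Lemma \ref{thin} with $\ell=\ell_j$, and set
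$$\widetilde B_j(z)=\sum_{k=1}^{m_j-1}m_j\nu_j(k)\,\psi_j(k)\gamma_kz^k,\qquad
h=1+\sum_{j=0}^J\widetilde B_j .$$
The coefficients of $h$ are nonnegative and its degree is less than $n$. The
number of its terms is at most
$$1+4\sum_{j=0}^JX_j\le C\alpha^{-4}m_J^{2\alpha}\sum_{i\ge0}2^{-\alpha i}
\le C\alpha^{-5}n^{2\alpha}.$$
By Fourier inversion on $\Z/m_j\Z$,
$$\widetilde B_j(z)=B_j(z)+\sum_{r=1}^{m_j-1}\hat\nu_j(r)\,B_j\bigl(z\,\e(r/m_j)\bigr).$$
Lemmas \ref{thin} and \ref{blocks}, together with
$1-2^{-\alpha/2}\ge\alpha/4$, now give
$$\|h-g\|_\infty\le\sum_{j=0}^J\frac{d}{\sqrt{X_j}}\,C_0\alpha m_j^\alpha
\le\frac{\alpha^2}4\sum_{j=0}^J2^{-\alpha(J-j)/2}\le\alpha .$$

For the second construction let $G=g(1)$, and let $s$ be the least integer
greater than $32G^2\alpha^{-2}\log(32n)$. By \eqref{size},
$s\le C\alpha^{-2}n^{2\alpha}\log n$. Choose $k_1,\dots,k_s$ independently, each
equal to $k$ with probability $\gamma_k/G$, and put
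$$h(z)=\frac Gs\,(z^{k_1}+\cdots+z^{k_s}).$$
For fixed $z$ on the unit circle, $h(z)$ has expectation $g(z)$. By
Hoeffding's inequality, the real part of $h(z)-g(z)$ exceeds $\alpha/4$ in
modulus with probability at most $2\exp(-s\alpha^2/(32G^2))<1/(16n)$. The same
holds for the imaginary part. Hence some choice of the $k_i$ gives
$|h-g|\le\alpha/2$ at all the $8n$-th roots of unity. Every point of the circle
is within arc length $\pi/(8n)$ of one of these, so Bernstein's inequality
yields $\|h-g\|_\infty\le\frac\alpha2+\frac\pi8\|h-g\|_\infty$. Thus
$\|h-g\|_\infty\le\alpha$.
\end{proof}

\begin{thm}\label{upper}
Let $T\ge1$, $0<\vartheta\le\pi$, and $L\ge1$, and suppose that
$\alpha=2\vartheta/(\pi T)\le1$. Let $n$ be the least power of $2$ with
$n^\alpha\ge320L^{1/T}/\vartheta$. There is a control with nonnegative
coefficients that stabilizes $\M_{\vartheta,L}\cup\D$ and satisfies
$$N\le n,\qquad K\le C(\vartheta\alpha)^{-2}L^{2/T}\min\{\alpha^{-3},\log n\}.$$
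\end{thm}

\begin{proof}
Take $h$ from Lemma \ref{sparse} and let $b=\frac12+\kappa h$. By \eqref{size},
$$b(1)\ge\tfrac12+\kappa\bigl(\tfrac12n^\alpha-1\bigr)\ge\tfrac12\kappa n^\alpha\ge L^{1/T}.$$
Define the control by $A=b/b(1)$. Its coefficients are nonnegative and have
sum $1$, so it stabilizes $\D$. By Lemma \ref{margin} it stabilizes
$\M_{\vartheta,L'}$ with $L'=b(1)^T\ge L$. The bounds for $N$ and $K$ follow from
Lemma \ref{sparse}, because $n^\alpha\le640L^{1/T}/\vartheta$.
\end{proof}

\section{Stabilization of $T$-cycles}

We now obtain the results announced in the introduction.

\begin{thm}\label{main}
Let $L\ge2$.
\begin{enumerate}
\item[(i)] If $T\le3$, then $c\sqrt L\le K_T(L)\le C\sqrt L$.
\item[(ii)] $c\sqrt L/\log L\le K_4(L)\le C\sqrt L$.
\item[(iii)] If $T\ge5$, then $\frac15L^{2/T}\le K_T(L)\le CT^5L^{2/T}$.
\item[(iv)] If $T\ge5$ and $L\ge2^T$, then
$$c\,T^2L^{2/T}\le K_T(L)\le C\,T^2L^{2/T}\min\{T^3,\log L\}.$$
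\end{enumerate}
Each upper bound is achieved by a control with nonnegative coefficients and
depth at most $C^T\sqrt L$.
\end{thm}

\begin{proof}
The lower bounds are contained in Theorem \ref{lower}. For $T\ge2$ apply
Theorem \ref{upper} with $\vartheta=\pi$ and $\alpha=2/T$. The resulting control
stabilizes $[-L,1)$, and
$$K\le N\le n\le2(320/\pi)^{T/2}\sqrt L .$$
This gives the bound for the depth, and the upper bounds for $T=2,3,4$. The
estimate for $K$ in Theorem \ref{upper} gives (iii). It also gives (iv), since
$\log n\le C\log L$ when $L\ge2^T$.

Finally, let $A$ be the polynomial of the control obtained for $T=2$. Then
$1-\mu zA(z)^2$ has no zero in $\overline\D$ for $\mu\in[-L,1)$. So $A^2$
defines a control for $T=1$ that stabilizes $[-L,1)$, with nonnegative
coefficients and at most twice the depth.
\end{proof}

To illustrate the theorem, fix $\Lambda\ge2$ and $T\ge5$, and take the control
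in (iv) with $L=\Lambda^T$. It has at most $CT^3\Lambda^2\log\Lambda$ delays.
Let $f$ be any $C^1$ map of an interval $I$ into itself with $|f'|\le\Lambda$.
The right side of \eqref{control} is a convex combination of points of $I$, so
controlled trajectories with initial data in $I$ remain there. The multiplier
of any $T$-cycle of $f$ is at least $-\Lambda^T$. Hence \emph{this one control
makes every $T$-cycle of $f$ with multiplier less than $1$ locally
exponentially stable}. The restriction $\mu<1$ is unavoidable, since
$p_\mu(1)=1-\mu$; see \cite{dhks}. By comparison, a control without gaps that
stabilizes $[-\Lambda^T,1)$ has at least $\Lambda^{T/2}/(eT)$ delays.

Complex multipliers arise for maps of several variables; see, for instance,
\cite{dssf}. When they fill a sector, gaps can be useful for shorter cycles.

\begin{thm}\label{sector}
Fix $T\ge1$ and $0<\vartheta\le\pi$ with $\vartheta<\pi T/4$. For $L\ge2$, among
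the controls that stabilize $\M_{\vartheta,L}$, the least number of delays has
order $L^{2/T}$ and the least depth has order $L^{\pi/(2\vartheta)}$, with
constants depending only on $T$ and $\vartheta$. A single control with
nonnegative coefficients attains both orders.
\end{thm}

\begin{proof}
Here $\alpha<1/2$, and the upper bounds follow from Theorem \ref{upper}.

For the lower bounds put $a=1/\sin(\min\{\vartheta,\pi/2\})$. The complement of
$E_\vartheta$ is the union of $\D$ and the open sector $|\arg w|<\vartheta$. It
is therefore contained in the sector $|\arg(w+a)|<\vartheta$, which is the
conformal image of $\D$ under
$$Q_\vartheta(z)=a\Bigl(\frac{1+z}{1-z}\Bigr)^{2\vartheta/\pi}-a .$$
By \eqref{omit}, $H$ is subordinate to $Q_\vartheta$. Also
$|Q_\vartheta(z)|\le8a|1-z|^{-2\vartheta/\pi}$. Littlewood's theorem for
$|Q_\vartheta|^{2/T}$, with $|1-re^{it}|\ge|t|/\pi$, gives
$$\|b\|_2^2\le(8a)^{2/T}\int_0^1v^{-2\alpha}\,dv=\frac{(8a)^{2/T}}{1-2\alpha}.$$
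The lower bound for $K$ now follows from \eqref{cs}. Arguing as in
\eqref{depth}, with $D=NT$ and $r=e^{-1/D}$, we get
$L\le8ae\,(2D)^{2\vartheta/\pi}$. This is the lower bound for $N$.
\end{proof}

For example, for each fixed $T\ge3$ the half-disc
$\{|\mu|\le L,\ \Re\mu\le0\}$ requires depth of order $L$, while the least
number of delays has order $L^{2/T}$.

\section{Conclusions and Future Directions}

We have found the order of growth in $L$ of the least number of delays with
which \eqref{control} stabilizes $[-L,1)$, for every period except $T=4$. For
$T\le3$ it agrees with the order $L^{1/2}$ of the least depth. For $T\ge5$ it is
$L^{2/T}$, and it can be attained without increasing the order of the depth.
The saving is in the number of terms, not in storage, and the stability
obtained is local. The lower bounds concern the scheme \eqref{control}. They do
not address controls that also feed back the past states linearly, such as
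those in \cite{dssf}.

Our estimates leave two gaps.

\medskip
\noindent{\bf Problem:} What is the order of $K_4(L)$, between
$\sqrt L/\log L$ and $\sqrt L$? For fixed $\Lambda\ge2$, what is the order of
$K_T(\Lambda^T)$ as $T\to\infty$, between $T^2$ and $T^3$?
\medskip

It would also be interesting to know whether uneven spacing gains anything at
all for $T=1,2$. The question is whether the sharp thresholds
$\cot^2\frac\pi{2(N+1)}$ and $N^2$ of \cite{dk,dhkks} remain valid when $N$ is
replaced by $K$. Theorem \ref{lower} shows that they do up to constant
factors.

\end{document}
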